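# Optimal Link and Family Testing in Deviance Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small an error in the link function of a deviance matrix factorization can be detected from one $n\times p$ matrix. For links of smoothness $s\ge2$, rank $q\ge2$ and polynomial aspect ratios, the minimax separation rate passes through four regimes as $n$ grows. Up to factors $p^{o(1)}$, it is
$$
(np)^{-2s/(4s+1)},\qquad p^{-s/2},\qquad \big(np^{(q+3)/2}\big)^{-s/(4s+q)},\qquad (np)^{-1/4}.
$$
The first is the rate for known factors. The second is a plateau on which even squaring the number of rows does not improve the rate. The result covers the Gaussian, Poisson, gamma, binomial and negative binomial families, with Bernoulli data covered in the first three regimes. The same three regimes govern testing the variance function. The rates are attained in polynomial time, without knowledge of $s$, by a debiased statistic of Hosmer–Lemeshow type. Its null distribution is asymptotically normal whenever the number of nontrivial groups diverges.

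## 1 Introduction

Low-rank models for counts, proportions and other non-Gaussian data usually place the factorization behind a link. In exponential family PCA [8], and in the deviance matrix factorization (DMF) of Wang and Carvalho [19], an $n\times p$ matrix $X$ with $n\ge p$ has independent entries from a family $F$, and
$$
g(\mathbb E X)=\Lambda V^\top,\qquad \Lambda\in\mathbb R^{n\times q},\quad V\in\mathbb R^{p\times q}.
$$
The factors, and even the rank, have meaning only relative to $g$. It therefore matters whether the data can reveal a wrong choice of $g$ or $F$.

Wang and Carvalho proposed to check this by grouping residuals according to their fitted values. They state a chi-square limit, but their argument discards the effect of estimating the factors on the basis of consistency alone. They report that simulated rejection rates do not approach the nominal level, and they leave calibration and the choice of groups open.

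We address both issues by answering the underlying question: which errors can be detected by any test?

### 1.1 Related Work: Goodness of Fit with Latent Factors

Grouped residual tests originate with Hosmer and Lemeshow [12]; see [18] for generalized linear models. With an observed scalar predictor and $N$ responses, the optimal separation against $s$-smooth alternatives is $N^{-2s/(4s+1)}$ [11, 14]. Here the predictor is latent and contains about $q(n+p)$ unknowns. The closest lines of work are the following.

- Inference in generalized factor models is well developed when the link is known [4, 13, 20]. Recovery of the matrix under an unknown monotone link is studied in [10]. These papers do not give separation rates for the link.
- Bonhomme, Jochmans and Weidner [2] remove incidental parameter bias to any order for low-dimensional targets in likelihood models. Our alternatives are infinite-dimensional, and our correction uses only the mean model.
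- Chakraborty and Dunson [3] ask when estimated factor scores permit oracle rates in the different problem of density estimation.

We also borrow several techniques. The initialization combines a double singular value decomposition [21] with rowwise refinement [5, 13]. Estimating Taylor terms on independent subsamples follows [15, 17]. Histogram statistics are known to attain optimal testing rates at high smoothness [1], and our within-row groups resemble the near replicates of [7].

### 1.2 Our Contributions

To our knowledge, these are the first minimax separation rates for the link or variance function of a matrix factorization.

- We find the exact exponent for link testing, including the aspect ratio at which the known-factor rate stops being attainable.
- We prove the lower bounds for every smooth density of the row factors, even if the tester knows that density and the matrix $V$.
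- We give optimal groups. They pool entries by fitted value in the first two regimes, stay within rows in the third, and are single entries in the fourth.
- We calibrate the grouped statistic at every polynomial aspect ratio.

### 1.3 Organization of the Paper

Section 2 defines the hypotheses and treats identifiability. Section 3 constructs the test, Section 4 states the guarantees, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 The Testing Problem

Let $N=np$, $p\to\infty$ and $\log n/\log p\to\kappa\in[1,\infty)$. The rank $q\ge2$ is fixed and known, and $s\ge2$. We assume the following.

**C1.** The rows $\lambda_i$ of $\Lambda$ and $v_j$ of $V$ are independent, with densities $f_\Lambda$ and $f_V$. Each density is bounded, continuous and positive on a bounded connected open set, and zero elsewhere.

Write $\eta_{ij}=\lambda_i^\top v_j$. Let $\nu$ be the law of $\eta=\lambda^\top v$, and let the compact interval $I$ be its support.

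**C2.** $F$ is a natural exponential family with known dispersion and variance function $\mathcal V$. The inverse link $m=g^{-1}$ is smooth, with $m'>0$, on a known compact interval $I^+$ whose interior contains $I$. The set $m(I^+)$ lies in the interior of the mean domain.

We extend $m$ smoothly to $\mathbb R$, with all derivatives bounded and $m'$ bounded away from zero. Entries of $X$ are always independent given the factors. With $F(\mu)$ denoting the member of mean $\mu$, the null hypothesis is
$$
H_0:\quad X_{ij}\sim F(m(\eta_{ij})).
$$

Fix a large constant $L$. Each alternative is described by a discrepancy $\delta:I\to\mathbb R$ satisfying
$$
d:=\|\delta\|_{L^2(\nu)}\ge\epsilon,\qquad \|\delta\|_{L^2(I)}\le Ld. \tag{1}
$$
The second condition excludes discrepancies concentrated where $\nu$ has almost no mass. There are two classes.

- $\mathcal A_{\rm link}(\epsilon)$: here $X_{ij}\sim F(m(\varphi(\eta_{ij})))$, where $\varphi:I\to I^+$ has Hölder norm $\|\varphi\|_{C^s}\le L$ and $\varphi'\ge1/L$. Rescaling $\eta$ does not change the factorization model, so we define $\delta$ by $\varphi(t)=\alpha t+\delta(t)$ and $\mathbb E[\eta\,\delta(\eta)]=0$.
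- $\mathcal A_{\rm var}(\epsilon)$: here the law of $X_{ij}$ depends only on $\eta_{ij}$. It has mean $m(\eta_{ij})$, variance $\mathcal V(m(\eta_{ij}))+\delta(\eta_{ij})$ and sub-exponential norm at most $L$, and $\|\delta\|_{C^s}\le L$.

The *risk* of a test against a class is its type I error plus its largest type II error over the class.

### 2.1 Identifiability

A wrong link could in principle be absorbed by refitting the factors. This happens at rank one, where a power of $\lambda v$ is again a product. For $q\ge2$ it does not.

In $L^2(f_\Lambda\otimes f_V)$, let $\mathcal P$ be the orthogonal projection onto functions of the form $A(\lambda)^\top v+\lambda^\top B(v)$.

**Proposition 2.1.** *There is $c>0$ such that every link alternative satisfies*

*(a) $\|\delta(\eta)-\mathcal P\delta(\eta)\|\ge cd$;*

*(b) $\|\varphi(\eta)-k\|\ge cd$ for every kernel $k(\lambda,v)$ of rank at most $q$.*

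## 3 A Debiased Hosmer–Lemeshow Test

Fix an integer $K>\kappa$. Assign the entries independently and uniformly to $2+\lceil\log_2 6q\rceil+2K$ folds, and let $\pi$ be the probability of each fold. We identify a fold with its indicator matrix $\Omega$ and write $\circ$ for the entrywise product.

### 3.1 Pilot step

Using the first fold, let $\bar\mu$ be the best rank-$\lceil\sqrt p\rceil$ approximation of $\pi^{-1}\Omega\circ X$. Let $\bar\eta$ be the best rank-$q$ approximation of $g(\bar\mu)$. Gross misspecification is caught by rejecting when
$$
\|g(\bar\mu)-\bar\eta\|_F>\sqrt N\,p^{-1/(3q)}. \tag{2}
$$
Let $\bar V$ contain the right singular vectors of $\bar\eta$, scaled so that $\bar V^\top\bar V=pI_q$. Obtain $\tilde\Lambda$ and then $\tilde V$ from
$$
\sum_j\Omega_{ij}\bar v_j\{X_{ij}-m(\tilde\lambda_i^\top\bar v_j)\}=0,\qquad
\sum_i\Omega_{ij}\tilde\lambda_i\{X_{ij}-m(\tilde\lambda_i^\top\tilde v_j)\}=0. \tag{3}
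$$

Given a current pair, put $\tilde\eta=\tilde\Lambda\tilde V^\top$ and form the working residual $Y=(X-m(\tilde\eta))/m'(\tilde\eta)$ entrywise. Let $\mathcal X$ be the space of increments $x=(A,B)\in\mathbb R^{n\times q}\times\mathbb R^{p\times q}$ with $\tilde V^\top B=0$. For a fold $\Omega$, define
$$
\mathsf Jx=A\tilde V^\top+\tilde\Lambda B^\top,\qquad
\mathsf SY=\arg\min_{x\in\mathcal X}\|\Omega\circ(Y-\mathsf Jx)\|_F .
$$
A scoring step adds $\mathsf SY$ to the current pair. Take $\lceil\log_26q\rceil$ such steps, each on a fresh fold. The result is the *pilot*, which is held fixed from now on.

### 3.2 Debiasing step

Put $\eta(x)=(\tilde\Lambda+A)(\tilde V+B)^\top$ and $y(x)=\{m(\eta(x))-m(\tilde\eta)\}/m'(\tilde\eta)$. We compare a response $U$ with its null mean $\chi(x)$.

- For the link test, $U=Y$ and $\chi=y$.
- For the variance test, $U=X\circ X$ and $\chi(x)=m(\eta(x))^2+\mathcal V(m(\eta(x)))$, entrywise.

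Take $K$ fresh folds, with least squares maps $\mathsf S_1,\dots,\mathsf S_K$, and set $z_k(x)=\mathsf S_ky(x)$. Define symmetric $k$-linear maps $W_k$ recursively: $W_k[x,\dots,x]$ is the term of degree $k$ in the Taylor expansion at zero of
$$
\chi(x)-\sum_{l<k}W_l[z_1(x),\dots,z_l(x)].
$$
The debiased residual is
$$
R=U-\chi(0)-\sum_{k=1}^KW_k[\mathsf S_1Y,\dots,\mathsf S_kY].
$$
Computing it takes a bounded number of matrix products and least squares fits. Construct a second residual $R'$ in the same way from $K$ further folds, with maps $\mathsf S_k'$.

### 3.3 Grouping step

For a partition of the last fold $\Omega_0$ into $G$ groups $\mathcal G$, let
$$
T=\sum_{\mathcal G}\frac1{|\mathcal G|}\sum_{a\ne b\in\mathcal G}R_aR_b'=\langle R,\Pi^\circ R'\rangle .
$$
Here $\Pi$ averages within groups and is zero outside $\Omega_0$, and $\Pi^\circ$ is $\Pi$ with its diagonal removed. For a bandwidth $h$ we use two partitions.

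- *Pooled groups* collect entries with the same $\lfloor\tilde\eta_{ij}/h\rfloor$.
- *Within-row groups* also require the same row $i$, and that $\tilde v_j$ lie in the same cube of a grid of side $h\sqrt p$.

Single entries can serve as groups under one more condition.

**C3.** $\mathcal V(\mu)=c_0+c_1\mu+c_2\mu^2$ with $c_2\ne-1$.

This covers the Gaussian, Poisson, gamma and negative binomial families, and the binomial with at least two trials. Under C3, $\mathcal V(X_a)/(1+c_2)$ is unbiased for the variance of $X_a$. The link test then also uses
$$
T_0=\sum_{a\in\Omega_0}\Big\{R_aR_a'-\frac{\mathcal V(X_a)}{(1+c_2)\,m'(\tilde\eta_a)^2}\Big\}.
$$

> **Algorithm 1.** Compute the pilot and the residuals $R,R'$. Reject if any of the following occurs.
>
> 1. Inequality (2) holds, or some step is undefined.
> 2. $T>\sqrt G\log p$ for either partition and some dyadic $h\in[1/p,1]$.
> 3. $T_0>\sqrt N\log p$ (for the link test under C3 only).

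The algorithm runs in polynomial time and does not use $s$, $L$, $f_\Lambda$ or $f_V$.

## 4 Theoretical Guarantees

### 4.1 Link determination

Let
$$
\kappa_1=s-\tfrac34,\qquad \kappa_2=2s-\tfrac32,\qquad \kappa_3=2s-1+\tfrac{2s}q,
$$
and
$$
r=\min\left\{\frac{2s(\kappa+1)}{4s+1},\ \max\Big\{\frac s2,\ \frac{s(2\kappa+q+3)}{2(4s+q)},\ \frac{\kappa+1}4\Big\}\right\}. \tag{4}
$$

**Table 1.** The four regimes.

| Aspect ratio | Rate $p^{-r}$ | Groups that attain it |
|---|---|---|
| $1\le\kappa\le\kappa_1$ | $(np)^{-2s/(4s+1)}$ | pooled |
| $\kappa_1<\kappa\le\kappa_2$ | $p^{-s/2}$ | pooled, $G\asymp\sqrt p$ |
| $\kappa_2<\kappa<\kappa_3$ | $(np^{(q+3)/2})^{-s/(4s+q)}$ | within-row |
| $\kappa\ge\kappa_3$ | $(np)^{-1/4}$ | single entries |

**Theorem 4.1.** *Assume C1 and C2, and let $\gamma>0$.*

*(a) If $\kappa<\kappa_3$ or C3 holds, the risk of the link test against $\mathcal A_{\rm link}(p^{-r+\gamma})$ tends to zero.*

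*(b) If $f_\Lambda\in C^\infty(\mathbb R^q)$ and $L$ is large enough, the smallest risk of any test against $\mathcal A_{\rm link}(p^{-r-\gamma})$ tends to one. This holds even if $f_\Lambda$, $f_V$ and $V$ are known.*

**Remark 4.1.** A row determines its factor only to accuracy $p^{-1/2}$. Oscillations of the link below this scale average out of the residual means, however many rows are pooled. An $s$-smooth oscillation at this scale has size $p^{-s/2}$, which explains the plateau. Since $\kappa_2=2\kappa_1$, the plateau runs from some $n_0$ rows to $n_0^2$ rows. Beyond it, the oscillations become visible through correlations between similar columns, and finally through overdispersion.

**Remark 4.2.** For $s=2$ the plateau is $p^{5/4}\le n\le p^{5/2}$. Such shapes are ordinary: the $5000\times38$ leukemia matrix in [19] has $\log n/\log p\approx2.3$.

**Remark 4.3.** For $\kappa<\kappa_3$, step 3 may be dropped. The proof of (a) then uses only the means, independence and sub-exponential tails. The link can thus be tested optimally without knowing the family.

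### 4.2 Family determination

**Theorem 4.2.** *Assume C1, C2 and $\kappa<\kappa_3$, and suppose that $F$ has at least three support points. Then both parts of Theorem 4.1 hold for the variance test and the classes $\mathcal A_{\rm var}$.*

### 4.3 Calibration

For the link statistic, regard $M=(\mathrm{Id}-\mathsf{JS}_1)^\top\Pi^\circ(\mathrm{Id}-\mathsf{JS}_1')$ as an $N\times N$ matrix, and put
$$
\hat\tau_a=\frac{\mathcal V(m(\tilde\eta_a))}{m'(\tilde\eta_a)^2},\qquad
\hat\sigma^2=\frac12\sum_{a,b}(M_{ab}+M_{ba})^2\hat\tau_a\hat\tau_b .
$$

**Theorem 4.3.** *Assume C1, C2 and $H_0$. Choose any partition of $\Omega_0$ from the pilot and the fold assignment. If the number of groups with at least two entries tends to infinity in probability, then $T/\hat\sigma\to N(0,1)$ in distribution.*

**Remark 4.4.** This allows any finite $\kappa$. It also allows groups of bounded size, such as the groups of 50 entries used in [19].

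## 5 Conclusion

Estimating the factors does not change the exponent for testing the link or variance function when $n\le p^{s-3/4}$. For taller matrices there is an unavoidable polynomial loss, and suitably grouped residuals attain the best remaining rate.

Our results determine exponents, not logarithmic factors or constants, and we have not studied finite-sample behavior. For $\kappa\ge\kappa_3$ we prove no matching upper bound for Bernoulli data or for variance alternatives. Smoothness below two, unknown rank, and unknown dispersion in the fourth regime also remain open.

## Appendix: Proofs

Constants $c,C$ do not depend on $n$, $p$ or the alternative. We write $\lesssim$ for an inequality up to a constant times a power of $\log p$. "With high probability" (w.h.p.) means with probability tending to one. All probability statements are uniform over the alternatives considered.

By C1, the density of $\eta$ given $\lambda$ is at most $C|\lambda|^{-1}1\{|t|\le C|\lambda|\}$, and likewise given $v$. Since $q\ge2$, both $|\lambda|^{-1}$ and $|v|^{-1}$ are integrable. Hence $\nu$ has a bounded density, and (1) gives
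$$
\mathbb E[\delta(\eta)^2\mid\lambda]\le Cd^2/|\lambda|,\qquad \mathbb E[\delta(\eta)^2\mid v]\le Cd^2/|v|. \tag{5}
$$

Put $u=d^{1/s}$ and divide $I$ into equal cells $I_k$ of length comparable to $u$. On each cell, $\delta$ is within $Cu^s$ of its Taylor polynomial, and the derivatives differ by at most $Cu^{s-1}$. Equivalence of norms on polynomials gives
$$
\sup_{I_k}\delta^2+u^2\sup_{I_k}\delta'^2\le C\Big(u^{-1}\int_{I_k}\delta^2+u^{2s}\Big).
$$
Summing over cells and using $s\ge2$, we get
$$
\sum_k\Big(\sup_{I_k}\delta^2+u^2\sup_{I_k}\delta'^2\Big)\le \frac{Cd^2}{u},\qquad
\|\delta\|_\infty\le Cd^{3/4},\qquad \|\delta'\|_\infty\le Cd^{1/4}. \tag{6}
$$

We use two published results.

- An $n\times p$ matrix with $n\ge p$, independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt n)$ [16].
- Consider independent centered variables with bounded fourth moments and variances bounded below. A quadratic form in them with symmetric zero-diagonal matrix $A$ is asymptotically normal if $\|A\|_{\rm op}/\|A\|_F\to0$ [9].

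### A.1 Proof of Proposition 2.1

We have $\mathrm{Id}-\mathcal P=(\mathrm{Id}-\mathcal P_1)(\mathrm{Id}-\mathcal P_2)$, where $\mathcal P_1$ and $\mathcal P_2$ project onto functions linear in $\lambda$ and in $v$, respectively. The map $\delta\mapsto\mathbb E[v\,\delta(\eta)\mid\lambda]$ on $L^2(I)$ has squared Hilbert–Schmidt norm at most $C\,\mathbb E|\lambda|^{-1}$. By symmetry, $\delta\mapsto\mathcal P\delta(\eta)$ is compact.

(a) Suppose the claim fails. After normalization there are $\delta_k$, bounded in $L^2(I)$, such that $\delta_k(\eta)$ has norm one, is orthogonal to $\eta$, and satisfies $(\mathrm{Id}-\mathcal P)\delta_k(\eta)\to0$. Pass to a weak limit $\delta$. By compactness, $\delta_k(\eta)\to\delta(\eta)$ strongly. Thus $\delta(\eta)$ has norm one, is orthogonal to $\eta$, and satisfies
$$
\delta(\lambda^\top v)=A(\lambda)^\top v+\lambda^\top B(v).
$$

Near any point with $\lambda,v\ne0$, choose orthonormal coordinates in which $v_1\lambda_2\ne0$. Two derivatives in $\lambda$ and two in $v$, taken in the sense of distributions, annihilate the right side.

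- Applying $\partial_{\lambda_1}^2\partial_{v_2}^2$ gives $v_1^2\lambda_2^2\delta^{(4)}=0$.
- Applying $\partial_{\lambda_1}^2\partial_{v_1}\partial_{v_2}$ then gives $2v_1\lambda_2\delta'''=0$.
- Applying $\partial_{\lambda_1}^2\partial_{v_1}^2$ then gives $2\delta''=0$.

By connectedness, $\delta$ is affine. Now $(\mathrm{Id}-\mathcal P)1$ is a product of two nonzero functions, so the intercept vanishes. Orthogonality to $\eta$ then forces $\delta=0$, a contradiction.

(b) Suppose the claim fails along a sequence $\varphi_k$. A subsequence converges in $C^1$ to some $\varphi$ with $\varphi'\ge1/L$ such that $\varphi(\lambda^\top v)$ has rank at most $q$.

The functions $\lambda\mapsto\varphi(\lambda^\top v)$ therefore span a space of dimension at most $q$. Differentiating in $v$ shows that this space contains the $q$ coordinates of $\lambda\varphi'(\lambda^\top v)$. They are linearly independent, so they form a basis for each $v$. For nonparallel $v,v'$ there is thus a matrix $H$ with
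$$
\lambda\varphi'(\lambda^\top v')=H\lambda\,\varphi'(\lambda^\top v).
$$
An open set of vectors $\lambda$ consists of eigenvectors of $H$, so $H$ is scalar. Varying $\lambda^\top v$ with $\lambda^\top v'$ fixed shows that $\varphi'$ is locally constant, hence constant. The space then consists of linear functions, so $\varphi(t)=\alpha t$ with $\alpha\ge1/L$.

It follows that $d_k\to0$ and $\alpha_k\to\alpha$. A best rank-$q$ approximation $k_*$ of $\varphi_k(\eta)$ lies within $2d_k$ of $\alpha_k\eta$. Its left and right singular spaces are therefore within $Cd_k$ of those of $\eta$, which gives $\|(\mathrm{Id}-\mathcal P)k_*\|\le Cd_k^2$. By (a), $\|\varphi_k(\eta)-k_*\|\ge cd_k-Cd_k^2$, a contradiction. ∎

### A.2 The screen and the pilot

Let $\mu$ be the mean matrix given the factors. Rounding the $v_j$ to a net of $k=\lceil\sqrt p\rceil$ points gives a matrix $\mu_k$ of rank at most $k$ that is entrywise within $Ck^{-1/q}$ of $\mu$. Optimality of $\bar\mu$ and [16] give
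$$
\|\bar\mu-\mu\|_F\le C\big(\|\mu_k-\mu\|_F+\sqrt k\,\|\pi^{-1}\Omega\circ X-\mu\|_{\rm op}\big)=O_P\big(\sqrt N\,p^{-1/(2q)}\big). \tag{7}
$$
The same bound holds for $g(\bar\mu)-g(\mu)$. So under $H_0$, (2) fails w.h.p.

Under a link alternative, the top $q$ squared singular values and the squared Frobenius norm of $g(\mu)/\sqrt N$ are within $O_P(p^{-1/2})$ of those of the kernel $\varphi(\eta)$. Indeed, sampling the rows and then the columns each replaces a covariance operator by an average of bounded independent rank-one operators. The errors in Hilbert–Schmidt norm and in trace are $O_P(p^{-1/2})$, and Weyl's inequality applies. By Proposition 2.1(b) and (7), inequality (2) holds w.h.p. when $d\ge p^{-1/(4q)}$.

For the upper bounds we may therefore restrict link alternatives to $d\le p^{-1/(4q)}$. For these, put $d_0=d$. By (6), $c\le\alpha\le C$ and $\|\delta\|_\infty\le Cp^{-1/(6q)}$. Under $H_0$ and under variance alternatives, put $d_0=0$ and $\alpha=1$.

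We say that $(\tilde\Lambda,\tilde V)$ has *errors* $(e_\Lambda,e_V)$ if its rows are within $e_\Lambda$ and $e_V$ of those of
$$
(\Lambda^*,V^*)=(\alpha\Lambda H^{-\top},VH)
$$
for some $H$ with $\|H\|+\|H^{-1}\|\le C$. On $\mathcal X$, let $|x|_\infty$ be the largest row norm and let $|x|_2^2=p\|A\|_F^2+n\|B\|_F^2$. For matrices, $\|\cdot\|_\infty$ is the entrywise maximum.

**Lemma A.1.** *W.h.p., for every fold, every pair with errors $o(1)$, and every matrix $Z$, we have $\mathsf{SJ}=\mathrm{Id}$, $|\mathsf SZ|_\infty\le C\|Z\|_\infty$, and*
$$
|\mathsf SZ|_2\le C\Big(\frac{\|(\Omega\circ Z)\tilde V\|_F}{\sqrt p}+\frac{\|(\Omega\circ Z)^\top\tilde\Lambda\|_F}{\sqrt n}\Big)\le C\|Z\|_F. \tag{8}
$$

*Proof.* By Hoeffding's inequality, w.h.p. all the matrices $p^{-1}\sum_j\Omega_{ij}v_jv_j^\top$ and $n^{-1}\sum_i\Omega_{ij}\lambda_i\lambda_i^\top$ have eigenvalues at least $c$. The same then holds for the approximate factors. So the two square terms of $\|\Omega\circ\mathsf Jx\|_F^2$ sum to at least $c|x|_2^2$.

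The cross term is $2\sum\Omega_{ij}(A_i^\top\tilde v_j)(\tilde\lambda_i^\top B_j)$. It vanishes if $\Omega_{ij}$ is replaced by $\pi$, because $\tilde V^\top B=0$. Its absolute value is therefore at most
$$
C\|\Omega-\pi\mathbf 1\mathbf 1^\top\|_{\rm op}\|A\|_F\|B\|_F=O_P(p^{-1/2})|x|_2^2 .
$$
Thus $\|\Omega\circ\mathsf Jx\|_F\ge c|x|_2$, which gives $\mathsf{SJ}=\mathrm{Id}$ and (8).

The constraint $\tilde V^\top B=0$ does not reduce the range of $\mathsf J$, so $\mathsf SZ=(A,B)$ solves the unconstrained normal equations. The equation for row $i$ and (8) give
$$
|A_i|\le C\big(\|Z\|_\infty+\|B\|_F/\sqrt p\big)\le C\|Z\|_\infty .
$$
Columns are handled in the same way. ∎

**Lemma A.2.** *W.h.p. the pilot has errors*
$$
e_\Lambda\lesssim p^{-1/2}+d_0^{3/4},\qquad e_V\lesssim n^{-1/2}+p^{-1}+d_0^{3/4}.
$$

*Proof.* Let $e_0=p^{-1/(6q)}$. By (7), $\|\bar\eta-\alpha\Lambda V^\top\|_F\lesssim\sqrt Ne_0$. The nonzero singular values of $\Lambda V^\top$ are of order $\sqrt N$, so $\|\bar V-V^*\|_F\lesssim\sqrt p\,e_0$ for an admissible $H$.

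After division by $p$, the first equation in (3) is strongly monotone in $\tilde\lambda_i$, uniformly in $i$. Its left side at $\lambda_i^*$ is
$$
p^{-1}\sum_j\Omega_{ij}v_j^*(X_{ij}-\mu_{ij})
$$
plus a term $\lesssim e_0$, by Cauchy–Schwarz and $\|X-\mu\|_\infty\lesssim1$. Bernstein's inequality gives $e_\Lambda\lesssim e_0$. The second equation gives $e_V\lesssim e_0$ in the same way.

Now suppose the current errors are at most $e=o(1)$. Changing $H$ by $O(e)$, we may arrange that $x^*=(\Lambda^*-\tilde\Lambda,V^*-\tilde V)$ lies in $\mathcal X$, with $|x^*|_\infty\le Ce$. Then
$$
Y=y(x^*)+D'+E. \tag{9}
$$
Here $E$ has independent centered entries on unused folds. Under link alternatives $D'_{ij}=\delta(\eta_{ij})(1+o(1))$ uniformly, and otherwise $D'=0$.

Since $y(x^*)=\mathsf Jx^*+O(e^2)$ entrywise, Lemma A.1 gives
$$
|\mathsf SY-x^*-\mathsf SE|_\infty\le C(e^2+d_0^{3/4}).
$$
By (8), each coordinate of $\mathsf SE$ is a linear form in $E$ whose coefficient vector has norm at most $Cp^{-1/2}$ for rows, and at most $Cn^{-1/2}$ for columns. The new errors are therefore
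$$
e_\Lambda\lesssim e^2+d_0^{3/4}+p^{-1/2},\qquad e_V\lesssim e^2+d_0^{3/4}+n^{-1/2}.
$$
Before the last step, iteration has produced $e\lesssim p^{-1/2}+d_0^{3/4}$. The last step gives the claim. ∎

### A.3 The debiased residuals

Let $\mathbb E_*$, $\mathrm{Var}_*$ and $\mathrm{Cov}_*$ be conditional on the factors, the fold assignment and the data used by the pilot. Put $D_{ij}=\delta(\eta_{ij})$.

Let $\rho=(\mathrm{Id}-\mathcal P)\delta(\eta)$ for link alternatives and $\rho=\delta(\eta)$ for variance alternatives. We also write $\rho$ for the matrix $(\rho(\lambda_i,v_j))$. By (5),
$$
\delta(\eta)-\rho=A(\lambda)^\top v+\lambda^\top B(v),\qquad |A(\lambda)|^2\le \frac{Cd^2}{|\lambda|},\quad |B(v)|^2\le \frac{Cd^2}{|v|}. \tag{10}
$$
Both $\|D\|_F$ and $\|\rho\|_F$ are $O_P(d\sqrt N)$. The alternatives in the upper bounds satisfy $Nd^2\to\infty$.

**Lemma A.3.** *For each test, $\|\mathbb E_*R\|_F=o(1)$ w.h.p. under $H_0$, and $\|\mathbb E_*R-\rho\|_F=o_P(d\sqrt N)$ under its alternatives. W.h.p., $\mathrm{Cov}_*(W_k[\mathsf S_1Y,\dots,\mathsf S_kY])$ has operator norm $O(1)$ for $k=1$ and $o(1)$ for $k\ge2$.*

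*Proof.* Call a multilinear map between copies of $\mathcal X$ and the space of matrices *tame* if it obeys two bounds with constants free of $n$ and $p$:

- its maximum norm is bounded by the product of the maximum norms of its arguments;
- its Euclidean norm ($|\cdot|_2$ or $\|\cdot\|_F$) is bounded by the Euclidean norm of any one argument times the maximum norms of the others.

Sums and compositions of tame maps are tame. The maps $\mathsf S_k$ are tame by Lemma A.1. The derivatives of $y$ and $\chi$ on $|x|_\infty\le c$ are tame, because entry $(i,j)$ depends smoothly on $(A_i,B_j)$ alone. By induction, every $W_k$ is tame.

Since $z_k(0)=0$ and $z_k'(0)=\mathrm{Id}$, the recursion cancels all Taylor terms through degree $K$. Therefore
$$
\Big\|\chi(x)-\chi(0)-\sum_{k\le K}W_k[z_1(x),\dots,z_k(x)]\Big\|_\infty\le C|x|_\infty^{K+1}.
$$
At $x=x^*$ the Frobenius norm of this remainder is $o(1)+o(d_0\sqrt N)$, by Lemma A.2 and $K>\kappa$.

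The folds are conditionally independent, so $\mathbb E_*$ passes inside each $W_k$. By (9), $\mathbb E_*\mathsf S_kY=z_k(x^*)+\mathsf S_kD'$. This proves the claims about the mean when $D'=0$.

For link alternatives $W_1=\mathsf J$. By tameness, terms with $k\ge2$ that involve $D'$ have Frobenius norm $o(\|D\|_F)$. Hence
$$
\mathbb E_*R=(\mathrm{Id}-\mathsf{JS}_1)D+o_P(d\sqrt N)
$$
in Frobenius norm. By (10) and Lemma A.2, $D-\rho$ is within $o_P(d\sqrt N)$ of the range of $\mathsf J$, which $\mathrm{Id}-\mathsf{JS}_1$ annihilates.

Moreover $\mathbb E[\rho v\mid\lambda]=0$ and $\mathbb E[\rho\lambda\mid v]=0$. So $\|(\Omega\circ\rho)V\|_F^2$ and $\|(\Omega\circ\rho)^\top\Lambda\|_F^2$ have expectation at most $CNd^2$. Replacing $(\tilde\Lambda,\tilde V)$ by $(\Lambda^*,V^*)$ in (8) costs $o(\|\rho\|_F)$. Thus $|\mathsf S_1\rho|_2=o_P(d\sqrt N)$, which proves the claim about the mean.

Finally, the bounds in the proof of Lemma A.2 give $\mathbb E_*|\mathsf S_lY|_\infty^2=o(1)$. For a fixed matrix $Z$, the Efron–Stein inequality over the $k$ folds gives
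$$
\mathrm{Var}_*\langle Z,W_k[\mathsf S_1Y,\dots,\mathsf S_kY]\rangle\le C\|Z\|_F^2\sum_{l\le k}\prod_{l'\ne l}\mathbb E_*|\mathsf S_{l'}Y|_\infty^2 .
$$
This proves the covariance bounds. ∎

On $\Omega_0$, the noise in $U$ and the two corrections in $R$ and $R'$ are conditionally independent. Also, $\Pi^\circ$ has zero diagonal, $\|\Pi^\circ\|_{\rm op}\le1$, and $\|\Pi^\circ\|_F^2=\sum_{\mathcal G}(1-1/|\mathcal G|)\le G$. Expanding $T$ and using Lemma A.3 gives
$$
\mathbb E_*T=\langle\mathbb E_*R,\Pi^\circ\mathbb E_*R'\rangle,\qquad
\mathrm{Var}_*T\le C\big(G+\|\mathbb E_*R\|_F^2+\|\mathbb E_*R'\|_F^2\big). \tag{11}
$$
The same holds for $T_0$, with $G$ replaced by $N$ and $\Pi^\circ$ replaced by restriction to $\Omega_0$.

### A.4 Upper bounds in Theorems 4.1 and 4.2

Under $H_0$, (11) and Chebyshev's inequality show that each statistic rejects with conditional probability $O(\log^{-2}p)$. There are $O(\log p)$ statistics, so the type I error tends to zero.

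Now let $d\ge p^{-r+\gamma}$. In this subsection, matrix norms and inner products are restricted to $\Omega_0$.

**1) The signal.** We claim that $\langle\rho,D\rangle\ge cNd^2$ w.h.p. Its expectation is $\pi N\mathbb E\rho^2$, which is at least $cNd^2$ by Proposition 2.1(a).

By (5) and (10), the conditional means of $|\rho\,\delta(\eta)|$ given $\lambda$ and given $v$ are at most $Cd^2/|\lambda|$ and $Cd^2/|v|$. Entries with $\min(|\lambda_i|,|v_j|)<p^{-1/4}$ therefore contribute $o_P(Nd^2)$. The remaining sum, divided by $N$, has variance at most
$$
C\big(d^4p^{-1/2}+d^2/N\big)=o(d^4).
$$
This proves the claim.

If $\kappa\ge\kappa_3$, then $Nd^2\ge\sqrt Np^{\gamma}$. The claim, Cauchy–Schwarz and Lemma A.3 give $\mathbb E_*T_0\ge Nd^2/\log p$ w.h.p. By (11), $T_0$ rejects w.h.p. From now on let $\kappa<\kappa_3$.

**2) The partition.** Take a dyadic $h\asymp p^{-r/s}$, so that $h\le Cup^{-\gamma/s}$.

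If $\kappa\le\kappa_2$, use pooled groups. Then $h\ge cp^{-1/2}$ and $G\le C/h$.

Otherwise use within-row groups and put $w=h\sqrt p$. Then $cp^{-3/4}\le h\le p^{-1/2}$. Each row meets $O(w^{-q})$ cubes, with $O(w/h)$ groups per cube, so $G\le Cnw^{1-q}/h$.

In both cases (4) shows that the stated bound on $G$ is at most $N^2p^{-4r+o(1)}$. Since $r>(\kappa+1)/4$, this bound is at most $Np^{-c}$. It also gives $Nd^2\ge\sqrt Gp^\gamma$.

**3) Groups resolve the discrepancy.** W.h.p., the true predictors within any group differ by $o(u)$. For pooled groups this follows from Lemma A.2, because $p^{-1/2}+d_0^{3/4}\le up^{-c}$.

For entries in the same row and cube,
$$
\alpha(\eta_{ij}-\eta_{ik})=\tilde\eta_{ij}-\tilde\eta_{ik}+O(e_\Lambda w+e_V). \tag{12}
$$
The error is $\lesssim h+d_0^{3/4}$, because $\kappa>\kappa_2\ge5/2$. It is therefore $o(u)$.

By (6) and the bounded density of $\nu$,
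$$
\mathbb E\sup_{|t-\eta|\le u}\delta'(t)^2\le Cd^2/u^2.
$$
Hence $\|D-\Pi D\|_F=o_P(d\sqrt N)$. It follows that, w.h.p.,
$$
\|\Pi\rho\|_F\|D\|_F\ge\langle\rho,D\rangle-\|\rho\|_F\|D-\Pi D\|_F\ge cNd^2. \tag{13}
$$

**4) The deleted diagonal.** Let $\mathcal G(a)$ be the group of entry $a$. We show that
$$
\sum_a\rho_a^2/|\mathcal G(a)|=o_P(Nd^2). \tag{14}
$$
By (10), $(\rho-D)_{ij}^2\le Cd^2(|\lambda_i|^{-1}+|v_j|^{-1})$. Entries where the bracket is at most $\log p$ contribute at most $Cd^2G\log p$. The others contribute $o(Nd^2)$ in expectation. It remains to prove (14) with $D$ in place of $\rho$.

Let $G_k$ count the groups containing an entry with $\eta_{ij}\in I_k$. By (6), it suffices to show that $\max_kG_k=o_P(uN)$. For pooled groups this holds because $G\le C\sqrt p$ and $u\ge cp^{-1/2}$.

For within-row groups, the relevant $\tilde v_j$ in row $i$ lie in a slab of width $Cu/|\lambda_i|$. They therefore meet at most $C\max(u,w)w^{-q}/|\lambda_i|$ cubes. By (12), within one cube they occupy at most $C\min(u,w)/h$ groups. Thus
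$$
\max_kG_k\le C\,\frac{uw^{1-q}}h\sum_i|\lambda_i|^{-1}=O_P(uNp^{-c}),
$$
which proves (14).

Combining (11), (13), (14) and Lemma A.3 gives $\mathbb E_*T\ge Nd^2/\log p$ w.h.p., and $\mathrm{Var}_*T=O_P(G+Nd^2)$. Chebyshev's inequality shows that $T>\sqrt G\log p$ w.h.p. ∎

### A.5 Proof of Theorem 4.3

By Lemma A.3, the null residual on $\Omega_0$ is $(\mathrm{Id}-\mathsf{JS}_1)E$ plus two terms. One is a mean of norm $o(1)$. The other is centered, has covariance operator $o(1)$, and depends only on the $K$ debiasing folds of that residual. The same holds for $R'$. Expanding as in (11),
$$
T=\langle E,ME\rangle+o_P\big(1+\|\Pi^\circ\|_F\big).
$$

The three folds that enter $M$ are disjoint. So $M$ has zero diagonal, and its $\Omega_0\times\Omega_0$ block is $\Pi^\circ$. By Lemma A.1, $\|M\|_{\rm op}\le C$, while by assumption $\|M+M^\top\|_F\ge2\|\Pi^\circ\|_F\to\infty$.

Apply [9] conditionally. The conditional variance of $\langle E,ME\rangle$ is $\hat\sigma^2(1+o_P(1))$, because $\hat\tau_a/\mathrm{Var}_*E_a\to1$ uniformly. ∎

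### A.6 Lower bounds in Theorems 4.1 and 4.2

We use Ingster's method [14]: we construct a mixture of alternatives whose total variation distance from $H_0$ tends to zero.

**1) The prior.** For link alternatives, put $F_{t,y}=F(m(t+y))$. For variance alternatives, put $F_{t,y}=F(m(t))+y\varsigma$. Here $\varsigma$ is a signed measure with $\int(1,x,x^2)\,d\varsigma=(0,0,1)$ and a bounded, compactly supported density relative to a member of $F$. It exists because $F$ has at least three support points. In both cases $F_{t,y}$ is a probability distribution for small $|y|$.

Choose a closed interval $I_*\subset I$ that excludes zero, on which the density of $\nu$ is bounded below, and such that $\mathbb E[\eta^2;\eta\in I_*]\le\mathbb E\eta^2/2$. Fix $0<\beta<\gamma/s$ and set
$$
h=p^{-r/s-\beta},\qquad \epsilon=h^s/\log p .
$$
Let $\psi\ne0$ be the $k_0$-th derivative of a smooth function compactly supported in $(0,1)$, where $k_0$ is a large constant chosen below. Place $n_h\asymp1/h$ disjoint intervals $J_l=[t_l,t_l+h)$ in $I_*$, and put $\psi_l(t)=\psi((t-t_l)/h)$. For independent uniform signs $\zeta_l$, let
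$$
\Delta_\zeta=\epsilon\sum_l\zeta_l\psi_l,\qquad X_{ij}\sim F_{\eta_{ij},\Delta_\zeta(\eta_{ij})}.
$$

We have $\|\Delta_\zeta\|_{C^s}\to0$. By the choice of $I_*$, projecting out the function $t$ removes at most half of $\|\Delta_\zeta\|_{L^2(\nu)}^2$. So $d\asymp\epsilon\gg p^{-r-\gamma}$, and (1) holds once $L$ is large. Every sign vector thus gives an admissible alternative.

**2) The case $\kappa\le\kappa_1$.** Reveal both factors. For $|y|,|y'|\le C\epsilon$,
$$
\int\frac{dF_{t,y}\,dF_{t,y'}}{dF_{t,0}}=1+\iota(t)yy'+O(\epsilon^3)
$$
with $\iota$ bounded. Let $N_l$ count the entries with $\eta_{ij}\in J_l$. The conditional chi-square divergence of the mixture from the null satisfies
$$
1+\chi^2\le\exp\Big(CN\epsilon^3+C\epsilon^4\sum_lN_l^2\Big).
$$
If $\eta\in I_*$, then $|\lambda|,|v|\ge c$. So $\eta\in J_l$ has probability at most $Ch$ given either factor, and $\mathbb E\sum_lN_l^2\le C(N^2h+N)$. In this regime $N\epsilon^3\to0$ and $N^2h\epsilon^4\to0$. Hence $\chi^2\to0$ in probability.

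For the rest of the proof let $\kappa>\kappa_1$, so that $r$ equals the inner maximum in (4). In particular $r\ge s/2\ge1$ and $r\ge(\kappa+1)/4$.

**3) A reference measure for one row.** Reveal $V$ and the hints $\xi_i=\lambda_i+p^{-1/2}\omega_i$, where the $\omega_i$ are independent with a smooth density supported in the unit ball. Given $V$, the pairs consisting of a hint and its row are i.i.d. Consider one such pair. Below, $\mathbb E[\,\cdot\mid\xi]$ integrates only over $\lambda$ given the hint.

Let $\theta(t)$ be the natural parameter of $F(m(t))$, let $b$ be the cumulant function, and put $\bar\theta_j=\mathbb E[\theta(\lambda^\top v_j)\mid\xi]$. Under the reference measure $Q$, the hint has its true marginal law. Given the hint, the entries are independent with natural parameters $\bar\theta_j$; call this conditional law $Q_\xi$.

Let $\ell_j(t,y)$ be the density of $F_{t,y}$ relative to the $j$-th factor of $Q_\xi$. For $t,y\in\mathbb R^p$, put $\mathsf L(t,y)=\prod_j\ell_j(t_j,y_j)$. The null and alternative densities relative to $Q$ are
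$$
Z_0=\mathbb E[\mathsf L(V\lambda,0)\mid\xi],\qquad Z_\zeta=\mathbb E[\mathsf L(V\lambda,\Delta_\zeta(V\lambda))\mid\xi].
$$
The choice of $\bar\theta_j$ cancels the data-dependent part of the expected log-likelihood. Jensen's inequality therefore gives
$$
Z_0\ge\exp\Big(-\sum_j\big\{\mathbb E[b(\theta(\lambda^\top v_j))\mid\xi]-b(\bar\theta_j)\big\}\Big)\ge c, \tag{15}
$$
because each summand is $O(1/p)$.

**Lemma A.4.** *Suppose $|t_j-\xi^\top v_j|+|y_j|\le Cp^{-1/2}$ for all $j$. For each $k$ and each array $(a_{i_1\dots i_k})$ indexed by the $2p$ coordinates of $(t,y)$,*
$$
\Big\|\sum a_{i_1\dots i_k}\,\partial_{i_1}\cdots\partial_{i_k}\mathsf L(t,y)\Big\|_{L^2(Q_\xi)}\le C_k\|a\|_2 .
$$

*Proof.* Each $\ell_j$ has mean one and $\|\ell_j-1\|\le Cp^{-1/2}$, so $\prod_j\|\ell_j\|\le C$. Its derivatives have mean zero and bounded norm. Any such derivative can therefore be written as $\beta_j\ell_j+\ell_j^\perp$, with $\ell_j^\perp\perp\ell_j$ and $|\beta_j|\le Cp^{-1/2}$.

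Sort the terms into boundedly many classes, according to the type of each derivative and to which derivatives act on the same column. In each class, expand every differentiated factor as above. Summing over the positions that receive $\beta_j\ell_j$ increases the Euclidean norm of the array by at most a constant factor, since $\sum_j\beta_j^2\le C$.

The remaining products have bounded norm. Two of them are orthogonal unless their factors $\ell_j^\perp$ occupy the same set of columns. Each set occurs at most $k!$ times, and the bound follows. ∎

**4) Only nearly parallel columns matter.** Write $\Delta_j=\Delta_\zeta(\lambda^\top v_j)$, and now let $\partial_j=\partial/\partial y_j$, evaluated at $(V\lambda,0)$. By Taylor's formula and Lemma A.4,
$$
Z_\zeta-Z_0=\sum_j\mathbb E[\Delta_j\partial_j\mathsf L\mid\xi]+\frac12\sum_{j,k}\mathbb E[\Delta_j\Delta_k\partial_j\partial_k\mathsf L\mid\xi]+O(p^{3/2}\epsilon^3)
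$$
in $L^2(Q)$. Put
$$
w=p^{1/2-r/s}\le1,\qquad \mathcal N=\{(j,k):\operatorname{dist}(v_j,\mathbb Rv_k)\le w\}.
$$

If $(j,k)\notin\mathcal N$, there is a unit vector $e\perp v_k$ with $|e^\top v_j|>w$. Along $e$, the factor $\Delta_k$ is constant in $\lambda$. The factor $\Delta_j$ is the $k_0$-th derivative along $e$ of a function bounded by $C(h/w)^{k_0}$.

Integrate by parts $k_0$ times against the joint density of $(\lambda,\xi)$. This density is smooth and compactly supported, so there are no boundary terms. Each derivative of it costs a factor $C\sqrt p$. So does each derivative of $\partial_j\partial_k\mathsf L(V\lambda,0)$, by Lemma A.4 and $\|V\|_{\rm op}\le C\sqrt p$. With $f_\xi$ the density of the hint,
$$
f_\xi(\xi)\,\big\|\mathbb E[\Delta_j\Delta_k\partial_j\partial_k\mathsf L\mid\xi]\big\|_{L^2(Q_\xi)}\le C(h\sqrt p/w)^{k_0}=Cp^{-\beta k_0}.
$$
The norm on the left is also at most $C$, and $\xi$ ranges over a bounded set. The squared $L^2(Q)$ norm of this term is therefore at most $Cp^{-\beta k_0}$.

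First-order terms satisfy the same bound. They vanish unless $|v_j|\ge c$, and then we take $e=v_j/|v_j|$.

For $n_h\times n_h$ matrices $W$, define the linear map
$$
\mathcal KW=\frac{\epsilon^2}2\sum_{(j,k)\in\mathcal N}\sum_{l,l'}W_{ll'}\,\mathbb E\big[\psi_l(\lambda^\top v_j)\psi_{l'}(\lambda^\top v_k)\,\partial_j\partial_k\mathsf L\mid\xi\big].
$$
Choose $k_0$ with $\beta k_0>\kappa+4$. Then $Z_\zeta-Z_0=\mathcal K(\zeta\zeta^\top)+B_\zeta$, where
$$
n\max_\zeta\|B_\zeta\|^2\le Cnp^{4-\beta k_0}+C(N\epsilon^4)(p\epsilon)^2\to0. \tag{16}
$$

**5) The norm of $\mathcal K$.** Jensen's inequality, Lemma A.4 and the disjoint supports of the $\psi_l$ give
$$
\|\mathcal KW\|^2\le C\epsilon^4\|W\|_F^2\max_{l,l'}n_{ll'},
$$
where
$$
n_{ll'}=\mathbb E_\lambda\,\#\{(j,k)\in\mathcal N:\lambda^\top v_j\in J_l,\ \lambda^\top v_k\in J_{l'}\}.
$$

Fix $\lambda$ and $v_k$ with $\lambda^\top v_k\in I_*$. Then $|\lambda^\top v_k|/|v_k|\ge c$, so the set
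$$
\{v:\operatorname{dist}(v,\mathbb Rv_k)\le w,\ \lambda^\top v\in J_l\}
$$
has volume at most $Chw^{q-1}$. By Chernoff's bound and a union bound over $k$ and $l$, all these sets contain at most
$$
m_*=C(\log p+phw^{q-1})
$$
of the $v_j$, except on an event of $(\lambda,V)$-probability at most $h/p^2$.

By Markov's inequality, w.h.p. over $V$ the exceptional event has $\lambda$-probability at most $h/p$. Also $\mathbb P_\lambda(\lambda^\top v_k\in J_{l'})\le Ch$ for every $k$. Thus $n_{ll'}\le Cphm_*+ph$, and
$$
n\,n_h\|\mathcal K\|^2\le CN\epsilon^4m_*\le p^{-4s\beta+o(1)}\Big(p^{\kappa+1-4r}+p^{\kappa+(q+3)/2-r(4s+q)/s}\Big)\to0. \tag{17}
$$
Both exponents in the bracket are nonpositive by (4).

**6) Combining the rows.** Let
$$
\Gamma(\zeta,\zeta')=\int\frac{(Z_\zeta-Z_0)(Z_{\zeta'}-Z_0)}{Z_0}\,dQ .
$$
Given $V$, the divergence of the mixture from the null satisfies $1+\chi^2=\mathbb E(1+\Gamma(\zeta,\zeta'))^n$, where $\zeta$ and $\zeta'$ are independent.

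By (15), in the positive semidefinite order on kernels indexed by sign vectors,
$$
0\preceq\Gamma\preceq\Gamma^+:=C\|\mathcal K\|^2(\zeta^\top\zeta')^2+C\langle B_\zeta,B_{\zeta'}\rangle .
$$
By the Schur product theorem, this order is preserved by the entrywise map $\Gamma\mapsto(1+\Gamma)^n$. We also have $\mathbb E\exp\{t(\zeta^\top\zeta')^2\}\le(1-2tn_h)^{-1/2}$ for $0\le t<1/(2n_h)$. Hence, by (16) and (17),
$$
1+\chi^2\le\mathbb E\exp(n|\Gamma^+|)\le e^{o(1)}\big(1-Cn\,n_h\|\mathcal K\|^2\big)^{-1/2}\to1
$$
w.h.p. over $V$. The total variation distance therefore tends to zero, and so the smallest risk tends to one. ∎

The concentration inequalities used above can be found in [6].
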